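\documentclass[12pt]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
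\numberwithin{equation}{section}

\title{Three Tokens Suffice: Minimax Rates in Polynomial Time\\ for Attention with an Unknown Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of learning an attention-style interaction $\phi(x^\top Ay)$ when the activation $\phi$ and the low-rank matrix $A$ are both unknown. For $N\ge3$ Gaussian tokens in dimension $d$, we give a polynomial-time estimator that attains the minimax rate $M^{-\frac{2\beta}{2\beta+1}}+d/M$ for every nonconstant activation of H\"older smoothness $\beta\ge1$, once the number $M$ of sequences is of order $d^2$ up to logarithms. It needs no initialization and no condition on the Hermite coefficients of $\phi$ or the conditioning of $A$. Three tokens are necessary: with two tokens, as with a single neuron, no fixed power of $d$ suffices for statistical query algorithms. The same mechanism shows that multi-head layers with unknown activations and values, including softmax-normalized layers with four tokens and generic values, are learnable to any fixed accuracy in time polynomial in $d$ with a universal exponent.
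\end{abstract}

\section{Introduction}
An attention layer \citep{vaswani} scores each pair of tokens by a bilinear form, passes the scores through a nonlinearity, and aggregates the results. \citet{ZWLS} asked whether the interaction $g_\star(x,y)=\phi_\star(x^\top A_\star y)$ can be recovered from the aggregates when $\phi_\star$ and $A_\star$ are unknown. They obtained the one-dimensional rate $M^{-2\beta/(2\beta+1)}$, up to logarithms, and concluded that the model escapes the curse of dimensionality. \citet{ZLS} extended this to several heads.

Both results concern the global minimizer of a nonconvex loss, and the simulations of \citet{ZWLS} start from $A_\star$ plus entrywise noise of size $5\cdot10^{-7}/d$. It therefore remains possible that the curse of dimensionality returns when the estimator has to be computed. This is what happens for a single neuron $\phi(w^\top x)$. That model has the same minimax rate, yet for every $k$ there is a smooth $\phi$ for which efficient statistical query (SQ) algorithms need more than $d^k$ Gaussian samples \citep{DPLB}.

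We prove that attention has no such activations. The reason is the aggregation itself, which is the main obstacle in the statistical theory. Two keys that share a query turn certain moments into averages of squares, and the norm of the query probes the activation at every scale. No choice of activation can cancel the resulting signal.

Our contributions are the following.
\begin{itemize}[leftmargin=8mm]
\item For $N\ge3$ Gaussian tokens and fixed rank, a polynomial-time estimator attains the minimax rate with no logarithmic loss (Theorem \ref{thm:main}). Over the entire H\"older ball, accuracy $\e$ costs $d^2\,\mathrm{poly}(N/\e)$ sequences up to logarithms (Corollary \ref{cor:pac}).
\item Multi-head layers with unknown activations and values are learnable to any fixed accuracy from $O(d^5)$ sequences in time $O(d^{10})$ (Theorem \ref{thm:multi}). Without normalization this needs no nondegeneracy assumption. With softmax normalization it holds for $N\ge4$ and values that are linearly independent of the keys.
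\item For SQ algorithms, two tokens do not suffice (Theorem \ref{thm:two}), and the power of $1/\e$ must grow with the rank (Theorem \ref{thm:rank}).
\end{itemize}

\subsection{Related works}
\textbf{Minimax rates for interactions.} \citet{WSL} find the optimal rate for radial kernels, where the model is linear in the unknown. For attention-style models, the upper bounds of \citet{ZWLS} and \citet{ZLS} come without a computational guarantee. They allow general bounded and dependent tokens, whereas we assume Gaussian tokens; see Section \ref{sec:ass}.

\textbf{Algorithms for attention.} \citet{ChenLi} learn nondegenerate multi-head softmax layers from random examples, and \citet{BSHK} and \citet{KimKim} use value queries. There the activation is the exponential. \citet{Troiani} and \citet{Arnaboldi} analyze message passing and SGD for sequence index models and obtain thresholds or exponents that depend on the link. Our bounds hold uniformly over the activation.

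\textbf{Index models.} The sample exponent of a Gaussian index model is governed by its generative exponent \citep{DPLB} or generative leap \citep{DLB}; see also \citet{DIKR}. These exponents are bounded for special links such as polynomials \citep{ChenMeka,DLB}, and unbounded for smooth links. Our moment matrices descend from principal Hessian directions \citep{Li92}, and the subspace iteration for several heads follows \citet{ChenMeka}, \citet{DLB} and \citet{DIKR}. What is new is that the architecture forces a moment of bounded order to be informative. The closest phenomenon we know is due to \citet{CMM}, who make index models easy by randomly shifting the input law. Here the input law is not perturbed.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $P_V$ for the orthogonal projector onto $V$, $P_V^\perp=I-P_V$, and $\Hm(y)=yy^\top-I_d$. The horizontal concatenation of matrices $J_\ell$ is $[J_\ell]$, and $\Top(J)$ is the span of $r$ leading left singular vectors of $J$. Unless stated otherwise, $c,C>0$ depend only on $\beta,L,r$ and the noise level, and exponents $p$ depend only on $r$. All may change from line to line. Running time counts real arithmetic operations, with the usual cost for singular value decompositions.

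\section{Problem formulation}
\paragraph{Model setup and learning task.} As in \citet{ZWLS}, the data are $M$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_N)$ and
\begin{equation}\label{eq:model}
Y_i=\frac1{N-1}\sum_{j\ne i}g_\star(X_i,X_j)+\eta_i,\qquad g_\star(x,y)=\phi_\star(x^\top A_\star y).
\end{equation}
The error of an estimate of $g_\star$ is measured in $L^2_\rho$, where $\rho$ is the law of $(X_1,X_2)$. Our algorithms read one output per sequence. When discussing them we put
\[
n=N-1,\qquad x=X_1,\qquad y_j=X_{j+1}\quad(1\le j\le n),\qquad Y=Y_1,
\]
and call $x$ the query and $y_1,\dots,y_n$ the keys.

\subsection{Assumptions on the data distribution}\label{sec:ass}
\begin{assumption}\label{ass}
The tokens are i.i.d.\ $\calN(0,I_d)$. The noise is centered, independent of the tokens, and satisfies $\E\exp(\eta_1^2/\sigma^2)\le2$.
\end{assumption}
This is in force throughout. The noise law need not be known, and a known covariance can be removed by whitening. Some restriction on the token law is unavoidable for computation. If the first coordinate of every token equals one and $A_\star=we_1^\top$, then \eqref{eq:model} is a single-index model for every $N$.

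\subsection{Function classes}
Fix $\beta\ge1$, $L>0$ and $1\le r\le d$, and let $l=\lceil\beta\rceil-1$.
\begin{definition}[Target function class]
The class $\mathcal C^\beta(L)$ consists of the functions $\phi:\R\to\R$ with $\|\phi^{(j)}\|_\infty\le L$ for $0\le j\le l$ and $|\phi^{(l)}(u)-\phi^{(l)}(v)|\le L|u-v|^{\beta-l}$. For $0<\delta\le1$, set
\begin{align*}
\calG_r^\beta&=\{\phi(x^\top Ay):\ \phi\in\mathcal C^\beta(L),\ \operatorname{rank}A\le r,\ \|A\|\le1\},\\
\calG_r^\beta(\delta)&=\{g\in\calG_r^\beta:\ \Var_\rho(g)\ge\delta^2\}.
\end{align*}
\end{definition}
Every such $\phi$ is $L$-Lipschitz. Every nonconstant $g\in\calG_r^\beta$ belongs to $\calG_r^\beta(\delta)$ for some $\delta$.

\section{Upper bound}
\subsection{The minimax rate in polynomial time}
We first turn each sequence into an ordinary regression sample. Toss a fair coin, draw a fresh $y'\sim\calN(0,I_d)$, and set
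\begin{equation}\label{eq:local}
(y,\widetilde Y)=(y_1,\,2nY)\ \text{ on heads},\qquad (y,\widetilde Y)=(y',\,-2(n-1)Y)\ \text{ on tails}.
\end{equation}
Then $(x,y)\sim\rho$ and $\E[\widetilde Y\mid x,y]=n\E[Y\mid x,y_1=y]-(n-1)\E[Y\mid x]=g_\star(x,y)$.

Let $\tau=c\,\delta^{32r+32}$ with $c$ small. Given an $r$-dimensional subspace $V$, identify it with $\R^r$. For each $b\in\tau\mathbb Z^r$ with $|b|\le2\sqrt{\log(1/\tau)}+\sqrt r$, the set $\{y:P_Vy\in b+[-\tau/2,\tau/2)^r\}$ is an \emph{inner cell} of $V$ with center $b$. The rest of $\R^d$ is the \emph{outer cell}.

The estimator splits the data into five equal parts. Stages 1--3 each use one part to estimate the displayed moments, and Stage 4 uses two.
\begin{enumerate}[leftmargin=8mm]
\item \emph{Keys.} Let $T=\E[\cosh(Y)\,\Hm(y_1)\Hm(y_2)]$ and $V_0=\Top(\widehat T)$.
\item \emph{Queries.} For cells $B,B'$ of $V_0$, let $J_{B,B'}=\E[Y^2\one_B(y_1)\one_{B'}(y_2)\Hm(x)]$. Set $U_0=\Top([\widehat J_{B,B'}])$.
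\item \emph{Correction.} For cells $B$ of $U_0$ and $B'$ of $V_0$, let $D_{B,B'}=\E[\widetilde Y\one_B(x)\one_{B'}(y)xy^\top]$. Set
\[
U=U_0+\Top([P_{U_0}^\perp\widehat D_{B,B'}]),\qquad V=V_0+\Top([P_{V_0}^\perp\widehat D_{B,B'}^\top]).
\]
\item \emph{Activation.} For each $A'$ in a grid of matrices with $A'=P_UA'P_V$, regress $\widetilde Y$ on piecewise polynomials of $x^\top A'y$. Return the fit $\widehat g_M$ with the least validation error.
\end{enumerate}
Stages 1 and 2 use medians of means, and Stage 3 uses sample means. Appendix \ref{app:upper} specifies the remaining choices.

\begin{theorem}\label{thm:main}
There are $C$ and $p=p(r)$ such that, for all $N\ge3$, $d\ge r$, $\delta\in(0,1]$ and $M\ge3$ with
\begin{equation}\label{eq:burn}
M\ge C(N/\delta)^p\,d^2\log^3M,
\end{equation}
the estimator $\widehat g_M$ is computable in time $CM^{O(r^2)}$ and satisfies
\begin{equation}\label{eq:rate}
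\sup_{g_\star\in\calG_r^\beta(\delta)}\E\|\widehat g_M-g_\star\|_{L^2_\rho}^2\le CN^2M^{-\frac{2\beta}{2\beta+1}}+C(N/\delta)^p\,\frac dM .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:pac}
For $N\ge3$ and $\e\in(0,1)$, there is an estimator with $\E\|\widehat g-g_\star\|^2_{L^2_\rho}\le\e^2$ for all $g_\star\in\calG_r^\beta$ that uses $C(N/\e)^pd^2\log^3(2d)$ sequences and time $C(N/\e)^pd^{O(1)}$. The exponent of $d$ is an absolute constant.
\end{corollary}

\begin{remark}
For fixed $N$, $r$ and small $\delta$, both terms of \eqref{eq:rate} are optimal among all estimators (Proposition \ref{prop:stat}). In the regime $rd\le(M/\log M)^{1/(2\beta+1)}$ considered by \citet{ZWLS}, we have $d^2\le M^{2/3}$. Thus \eqref{eq:burn} holds for large $M$, and the risk is $O(M^{-2\beta/(2\beta+1)})$.
\end{remark}

The proof has to address three difficulties.
\begin{enumerate}[leftmargin=8mm]
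\item \emph{Cancellation.} For a single score, any finite set of centered polynomial moments can vanish under every transformation of the label (Lemma \ref{lem:hard}). We use $e^{\pm Y}$, which factorizes over the keys given the query. Testing two keys against the same polynomial then produces a square.
\item \emph{Oscillation.} The quantity being squared must be large for some queries, however fast $\phi_\star$ oscillates. We identify it as a derivative in the scale of the query, and integrate from scale zero.
\item \emph{Small singular values.} Stages 1 and 2 see only the squares of the singular values of $A_\star$. Stage 3 is linear in the part of $A_\star$ that they miss, which yields $d/M$ without a condition number.
\end{enumerate}
The next lemma resolves the first two. It plays the role for computation that coercivity plays for estimation.

\begin{lemma}[Spectral coercivity]\label{lem:key}
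If $N\ge3$ and $g_\star\in\calG_r^\beta(\delta)$, then $T$ is symmetric, $\ran T=\ran A_\star^\top$, and
\[
T=\E[\cosh(Y)\,\Hm(y_1)\Hm(y_2)]\ \succeq\ c\,N^{-4}\delta^{8r+8}A_\star^\top A_\star .
\]
\end{lemma}

\subsection{Several heads, values, and softmax normalization}
Now let $Y=f_\star(X)+\eta_1$, where $f_\star$ has $H$ heads. Head $h$ has a matrix $A_h$ of rank at most $r$ with $\|A_h\|\le1$, a value vector with $|v_h|\le1$, and an $L$-Lipschitz activation with $|\phi_h(0)|\le L$. All are unknown. We consider two architectures.
\begin{enumerate}[leftmargin=11mm]
\item[(U)] \emph{Unnormalized, $N\ge3$.} Here $f_\star=\frac1n\sum_jg_\star(x,y_j)$, where
\[
g_\star(x,y)=\sum_{h=1}^H\phi_h(x^\top A_hy)\,(v_h^\top y)^\nu,\qquad \nu\in\{0,1\}.
\]
\item[(S)] \emph{Softmax-normalized, $N\ge4$.} Here
\[
f_\star=\sum_{h=1}^H\sum_{j=1}^n\alpha_{hj}\,v_h^\top y_j,\qquad \alpha_{hj}=\frac{\exp\phi_h(x^\top A_hy_j)}{\sum_{k=1}^n\exp\phi_h(x^\top A_hy_k)},
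\]
and there are vectors $e_h$ with $|e_h|\le L$, $A_{h'}e_h=0$ and $v_{h'}^\top e_h=\one_{h=h'}$ for all $h,h'$.
\end{enumerate}
Model (U) with $\nu=1$ has the form of one output coordinate of the model of \citet{ZLS}. Linear $\phi_h$ in (S) give ordinary softmax weights. The condition in (S) says that the values are linearly independent modulo the row spaces of the $A_h$. It holds with some $L$ for generic parameters when $d\ge H(r+1)$.

\begin{theorem}\label{thm:multi}
For each of {\rm(U)} and {\rm(S)} and every $\e>0$, there are a constant $C_\e=C(\e,N,H,r,L,\sigma)$ and an algorithm with the following guarantee. For every $d$ and every $f_\star$ in the class, it uses $C_\e d^5$ sequences and time $C_\e d^{10}$, and with probability at least $1-\e$ it returns $\widehat f$ with $\|\widehat f-f_\star\|_{L^2}\le\e$. In case {\rm(U)} it also returns $\widehat g$ with $\|\widehat g-g_\star\|_{L^2_\rho}\le\e$.
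\end{theorem}
The exponents of $d$ do not depend on the activations, the accuracy, the rank or the number of heads. The constant $C_\e$ and the tuning parameters come from a compactness argument and are not explicit. The proof is in Appendix \ref{app:multi}.

\section{Lower bound}
We return to \eqref{eq:model}, take $\eta\sim\calN(0,\sigma_\eta^2I_N)$, and allow the learner to use all $N$ outputs. The proofs are in Appendix \ref{app:lower}. The first bound is the Gaussian-design counterpart of that of \citet{ZWLS}, with the parametric term added.

\begin{proposition}\label{prop:stat}
For $\delta\le c$ and $2\le d\le M$,
\[
\inf_{\widehat g}\sup_{g_\star\in\calG_r^\beta(\delta)}\E\|\widehat g-g_\star\|^2_{L^2_\rho}\ge c\,(NM)^{-\frac{2\beta}{2\beta+1}}+c\,\frac d{NM}.
\]
\end{proposition}

For computational bounds we use the SQ model of \citet{Feldman}. An algorithm adaptively submits functions $q(X,Y)\in[0,1]$. If $q$ has mean $\mu$, the oracle $\mathrm{VSTAT}(m)$ returns any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$, so $m$ plays the role of the sample size. The algorithm \emph{learns a class to accuracy $\e$} if, for every target in the class and every valid oracle, $\|\widehat g-g_\star\|_{L^2_\rho}\le\e$ with probability at least $1/2$.

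\begin{theorem}[Two tokens]\label{thm:two}
Let $N=2$. For every integer $k\ge1$ there are a $C^\infty$ activation $\phi\in\mathcal C^\beta(L)$ and $\delta>0$ such that, for all large $d$, learning $\{\phi(x^\top vv^\top y):|v|=1\}\subset\calG_1^\beta(\delta)$ to accuracy $\delta/2$ takes at least $\exp(d^{1/4})$ queries to $\mathrm{VSTAT}(d^k)$.
\end{theorem}

\begin{theorem}[Weak signals]\label{thm:rank}
Fix $N\ge2$ and $r\ge1$. There is $c>0$, depending also on $N$, such that for $\delta\le c$ and $d\ge1/c$, learning $\calG_r^\beta(\delta)$ to accuracy $\delta/2$ takes at least $c\,\delta^{2r/\beta}\exp(d^{1/3})$ queries to $\mathrm{VSTAT}(c\,\delta^{-2-2r/\beta})$.
\end{theorem}

\begin{remark}
Both obstructions are computational. For every $N\ge2$, Stage 4 run on an exponentially large net of all rank-$r$ matrices has risk $O(M^{-2\beta/(2\beta+1)}+d\log M/M)$ on $\calG_r^\beta$. Theorem \ref{thm:rank} also explains the role of $\delta$ in Theorem \ref{thm:main}. When $d$ is a small power of $M$, no efficient SQ algorithm has squared error of smaller order than $M^{-2\beta/(2\beta+2r)}$ on the whole class $\calG_r^\beta$.
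\end{remark}

\section{Conclusions}
With Gaussian tokens and fixed rank, attention-style models avoid the curse of dimensionality computationally as well as statistically, and a second key is what makes this possible. We have not determined whether $d^2$ in \eqref{eq:burn} can be lowered to $d$, and we have not optimized the dependence on $N$ or the exponent $p(r)$. Polynomial dependence on $1/\e$ for several heads, and non-Gaussian tokens, also remain open.

\begin{thebibliography}{99}\small
\bibitem[Arnaboldi et~al.(2025)]{Arnaboldi} L.~Arnaboldi, B.~Loureiro, L.~Stephan, F.~Krzakala, and L.~Zdeborov\'a. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651, 2025.
\bibitem[Bhattamishra et~al.(2026)]{BSHK} S.~Bhattamishra, K.~Shah, M.~Hahn, and V.~Kanade. Provably learning attention with queries. arXiv:2601.16873, 2026.
\bibitem[Chen and Li(2024)]{ChenLi} S.~Chen and Y.~Li. Provably learning a multi-head attention layer. arXiv:2402.04084, 2024.
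\bibitem[Chen and Meka(2020)]{ChenMeka} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. \emph{COLT}, 2020.
\bibitem[Cornacchia et~al.(2025)]{CMM} E.~Cornacchia, D.~Mikulincer, and E.~Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. \emph{COLT}, 2025.
\bibitem[Damian et~al.(2024)]{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
\bibitem[Damian et~al.(2025)]{DLB} A.~Damian, J.~D. Lee, and J.~Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.
\bibitem[Diakonikolas et~al.(2025)]{DIKR} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. Preprint, 2025.
\bibitem[Feldman et~al.(2017)]{Feldman} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM}, 64(2), 2017.
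\bibitem[Hobby and Rice(1965)]{HR} C.~R. Hobby and J.~R. Rice. A moment problem in $L_1$ approximation. \emph{Proc. Amer. Math. Soc.}, 16:665--670, 1965.
\bibitem[Hsu and Sabato(2016)]{HS} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem[Kim and Kim(2026)]{KimKim} S.~Kim and I.~Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
\bibitem[Li(1992)]{Li92} K.-C. Li. On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. \emph{JASA}, 87:1025--1039, 1992.
\bibitem[Mourtada et~al.(2021)]{MVZ} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.
\bibitem[Song et~al.(2021)]{SZB} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
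\bibitem[Troiani et~al.(2025)]{Troiani} E.~Troiani, H.~Cui, Y.~Dandi, F.~Krzakala, and L.~Zdeborov\'a. Fundamental limits of learning in sequence multi-index models and deep attention networks. arXiv:2502.00901, 2025.
\bibitem[Tropp(2016)]{Tropp} J.~A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. In \emph{High Dimensional Probability VII}, 2016.
\bibitem[Tsybakov(2009)]{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vaswani et~al.(2017)]{vaswani} A.~Vaswani et~al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et~al.(2023)]{WSL} X.~Wang, I.~Seroussi, and F.~Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852, 2023.
\bibitem[Zucker et~al.(2025)]{ZWLS} S.~Zucker, X.~Wang, F.~Lu, and I.~Seroussi. Minimax rates for learning pairwise interactions in attention-style models. arXiv:2510.11789, 2025.
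\bibitem[Zucker et~al.(2026)]{ZLS} S.~Zucker, F.~Lu, and I.~Seroussi. Statistical limits in learning multi-head attention interactions. arXiv:2612.02751, 2026.
\end{thebibliography}

\appendix

\section{Appendix: upper bound proofs}\label{app:upper}
We drop the stars and write $\bar\phi=\phi-\phi(0)$ and $\Lambda=N/\delta$. Note that $\E\bar\phi(x^\top Ay)^2\ge\Var_\rho(g)\ge\delta^2$.

\subsection{Spectral coercivity}
For a bounded Lipschitz $\psi$ and $Z\sim\calN(0,1)$, define
\begin{equation}\label{eq:c}
c_\psi(s)=\E[\psi(sZ)(Z^2-1)]=s\frac{d}{ds}\E\psi(sZ)=\E[\psi'(sZ)\,sZ].
\end{equation}
Splitting $y$ into its components along $w$ and orthogonal to $w$ gives
\begin{equation}\label{eq:ridge}
\E[\psi(w^\top y)\Hm(y)]=c_\psi(|w|)\,ww^\top/|w|^2\qquad(w\ne0).
\end{equation}

\begin{lemma}[Variation across scales]\label{lem:scale}
Let $\psi$ be bounded by $C_0\ge1$ and $C_0$-Lipschitz, with $\psi(0)=0$ and $\E\psi(x^\top Ay)\ge\delta^2$. Then, with $s=|A^\top x|$,
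\[
\E\Big[\frac{c_\psi(s)^2}{1+s^2}\,xx^\top\Big]\succeq\lambda I_d,\qquad \lambda:=c(r,C_0)\,\delta^{8r+8}\le1.
\]
The same holds with $s=|Ay|$ and $yy^\top$.
\end{lemma}
\begin{proof}
Let $h(s)=\E_Z\psi(sZ)$ and $t_0=\delta^2/(2C_0\sqrt r)$. Then $\E h(s)\ge\delta^2$, while $\E h(t_0s)\le C_0t_0\E s\le\delta^2/2$ because $\E s^2\le r$. The variable $s$ is a homogeneous function of $r$ Gaussian coordinates. For $t\le1$, the density of $\calN(0,t^2I_r)$ is at most $t^{-r}$ times that of $\calN(0,I_r)$. So \eqref{eq:c} gives
\[
\frac{\delta^2}2\le\int_{t_0}^1\E|c_\psi(ts)|\,\frac{dt}t\le t_0^{-r}\,\E|c_\psi(s)|,
\]
and $a:=\E|c_\psi(s)|\ge c\delta^{2r+2}$. For a unit vector $v$, the event $|v^\top x|<a/(4C_0)$ has probability at most $a/(4C_0)$. Since $|c_\psi|\le2C_0$, it contributes at most $a/2$ to $\E|c_\psi(s)|$. Hence $\E|c_\psi(s)\,v^\top x|\ge a^2/(8C_0)$. By Cauchy--Schwarz,
\[
\E\frac{c_\psi(s)^2(v^\top x)^2}{1+s^2}\ge\frac{a^4}{64C_0^2(1+r)} .
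\]
For the last claim, replace $A$ by $A^\top$.
\end{proof}

We fix $C_0=C_0(L)$ large enough for all uses below. This fixes $\lambda$, and $\tau=c_1\lambda^4$ for a small constant $c_1$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $f_\pm=e^{\pm\bar\phi/n}$, $w=A^\top x$ and $s=|w|$. Then $e^{\pm Y}=e^{\pm(\phi(0)+\eta_1)}\prod_jf_\pm(w^\top y_j)$. The keys are independent and $n\ge2$, so \eqref{eq:ridge} yields
\[
\E[e^{\pm Y}\Hm(y_1)\Hm(y_2)\mid x]=b_\pm(s)\,c_{f_\pm}(s)^2\,\frac{ww^\top}{s^2},
\]
where $b_\pm(s)=\E e^{\pm(\phi(0)+\eta_1)}\,(\E_Zf_\pm(sZ))^{n-2}\ge e^{-3L}$ by Jensen's inequality. Thus $T$ is symmetric with range in $\ran A^\top$.

The function $\psi=n^2(f_++f_--2)$ satisfies $\psi(0)=0$ and $\psi\ge\bar\phi^2$. It is bounded and Lipschitz uniformly in $n$. Moreover $c_\psi=n^2(c_{f_+}+c_{f_-})$, so $c_{f_+}^2+c_{f_-}^2\ge c_\psi^2/(2n^4)$. By Lemma \ref{lem:scale},
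\[
T\succeq cn^{-4}A^\top\,\E[c_\psi(s)^2s^{-2}xx^\top]\,A\succeq cn^{-4}\lambda A^\top A .
\]
This also shows that the ranges are equal.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We use two elementary facts. First, if $J$ has rank at most $r$, then the $(r+1)$-st singular value of $\widehat J$ is at most $\|\widehat J-J\|$, and so
\begin{equation}\label{eq:svd}
\|P^\perp_{\Top(\widehat J)}J\|\le2\|\widehat J-J\|.
\end{equation}
Second, the outer cell has Gaussian measure at most $C\tau$, by Markov's inequality for $e^{|P_Vy|^2/4}$. Bounding the density from below shows that each inner cell has measure at least $c\tau^{r+4}$. In particular, there are at most $C\Lambda^p$ pairs of cells. Each stage is analyzed conditionally on the preceding ones.

\paragraph{Step 1: Estimating the moments.}
For independent centered $d\times d$ matrices $S_i$ with sum $S$, \citet{Tropp} proves
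\[
\E\|S\|^2\le C\log(2d)\max\{\|\E SS^\top\|,\|\E S^\top S\|\}+C\log^2(2d)\,\E\max_i\|S_i\|^2 .
\]
Let $F=\cosh(Y)\Hm(y_1)\Hm(y_2)$. Each moment of $\cosh Y$ is bounded by a constant, and $\E|\Hm(y)v|^4\le Cd^2|v|^4$. By Cauchy--Schwarz, $\|\E FF^\top\|$ and $\|\E F^\top F\|$ are at most $Cd^2$. Also
\[
\|\Hm(y_1)\Hm(y_2)\|\le|y_1^\top y_2||y_1||y_2|+|y_1|^2+|y_2|^2+1,
\]
so $\E\|F\|^4\le Cd^6$, and the maximum of $\|F\|^2$ over $m$ copies has mean at most $Cd^3\sqrt m$. The average of $m\ge d^2$ copies therefore has mean squared error at most $Cd^2\log^2(2d)/m$ in operator norm. For $J=[J_{B,B'}]$, the Frobenius norm gives the bound $C\Lambda^pd^2/m$.

To define $\widehat T$ and $\widehat J$, form $\lceil8\log M\rceil$ group means. Select the one that is the center of the smallest operator-norm ball containing more than half of them \citep{HS}. If more than half are within $\xi/3$ of the truth, the selected one is within $\xi$. By Markov's and Hoeffding's inequalities, with probability at least $1-2/M$,
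\[
\max\{\|\widehat T-T\|,\|\widehat J-J\|\}\le\xi,\qquad \xi^2=C\Lambda^pd^2\log^3M/M .
\]
With suitable $C,p$ in \eqref{eq:burn}, we have $\xi\le c\lambda N^{-4}\tau^{2r+9}$ with $c$ as small as we wish. Steps 2 and 3 take place on this event.

For Stage 3 we claim that
\begin{equation}\label{eq:D}
\E\,\xi_D^2\le C\Lambda^pd/M,\qquad \xi_D^2:=\sum_{B,B'}\|\widehat D_{B,B'}-D_{B,B'}\|^2 .
\end{equation}
Let $\Pi$ project onto $U_0+V_0+\ran A+\ran A^\top$, which has dimension at most $4r$, and let $a=\widetilde Y\one_B(x)\one_{B'}(y)$. The pair $(\Pi^\perp x,\Pi^\perp y)$ is independent of $(a,\Pi x,\Pi y)$. Let $m=\lfloor M/5\rfloor$. The three blocks of $\widehat D_{B,B'}-D_{B,B'}$ that involve $\Pi$ have expected squared Frobenius norm at most $CN^2d/m$.

The fourth block is $m^{-1}G_1^\top\diag(a_1,\dots,a_m)G_2$, where $G_1,G_2$ are independent standard Gaussian matrices with at most $d$ columns. For such a matrix $G$ and a fixed $Q$, Chevet's inequality and Gaussian concentration give $\E\|QG\|^2\le C(\|Q\|_F^2+d\|Q\|^2)$ \citep{Ver}. Applying this twice bounds the expected squared norm of the block by
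\[
Cm^{-2}d\ \E\Big[\sum_ia_i^2+d\max_ia_i^2\Big]\le CN^2m^{-2}d\,(m+d\sqrt m)\le CN^2d/m.
\]
Summing over the pairs of cells proves \eqref{eq:D}.

\paragraph{Step 2: The initial subspaces.}
Lemma \ref{lem:key} and \eqref{eq:svd} give $\|AP_{V_0}^\perp\|^2\le CN^4\xi/\lambda\le\tau^2$.

The label depends on $x$ only through its projection onto $\ran A$. Hence the range of $J$ lies in $\ran A$, and $\|P_{U_0}^\perp J\|\le2\xi$ by \eqref{eq:svd}. Let $B$ be an inner cell of $V_0$ with center $b$, and let $B_0$ be the cell with center $0$. The weight $w_B=\one_B/\P(B)-\one_{B_0}/\P(B_0)$ has mean zero. Only one term of $Y^2$ involves both $y_1$ and $y_2$, so
\begin{equation}\label{eq:fork}
\frac{n^2}2\E[Y^2w_B(y_1)w_B(y_2)\Hm(x)]=\E[m_B(x)^2\Hm(x)],\qquad m_B(x):=\E_y[g(x,y)w_B(y)].
\end{equation}
For $y\in B$ we have $A(y-b)=A(P_{V_0}y-b)+AP_{V_0}^\perp y$ with $|P_{V_0}y-b|\le\sqrt r\tau$, and $P_{V_0}^\perp y$ is independent of the cell. Since $\phi$ is Lipschitz, $m_B(x)$ is within $C\tau$ of $\bar\phi(x^\top Ab)$ in $L^2$. Both are bounded by $2L$.

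Define $\calJ(w)=\E[\bar\phi(x^\top w)^2\Hm(x)]$. The inequality $\|\E[F(x)\Hm(x)]\|\le\sqrt2\|F\|_{L^2}$ for scalar $F$ shows that $\calJ$ is bounded and Lipschitz. With \eqref{eq:fork}, it also gives
\[
\|P_{U_0}^\perp\calJ(Ab)\|\le C\tau+Cn^2\tau^{-2r-8}\xi\le C\tau .
\]
Compare $Ay$ with $Ab$ on each inner cell, and use boundedness on the outer cell. This yields $\E\|P_{U_0}^\perp\calJ(Ay)\|^2\le C\tau$. On the other hand, \eqref{eq:ridge} and Lemma \ref{lem:scale} with $\psi=\bar\phi^2$ give $\E[\calJ(Ay)^2]\succeq\lambda AA^\top$. Therefore
\begin{equation}\label{eq:rough}
\max\{\tau,\ \|AP_{V_0}^\perp\|,\ \|P_{U_0}^\perp A\|\}\le\theta:=C\sqrt{\tau/\lambda}.
\end{equation}

\paragraph{Step 3: The correction.}
Write $u=x^\top Ay$ and $\Gamma(\omega)=\E[\phi'(u)\,\omega(x,y)\,yy^\top]$. Then $\|\Gamma(\omega)\|\le\sqrt3L\|\omega\|_{L^2_\rho}$. Cell indicators do not depend on $P_{U_0}^\perp x$, so Gaussian integration by parts in that variable gives
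\[
P_{U_0}^\perp D_{B,B'}=P_{U_0}^\perp A\,\Gamma(\one_{B\times B'}).
\]
The concatenation of these matrices has rank at most $r$. By \eqref{eq:svd} and linearity,
\begin{equation}\label{eq:lin}
\|P_U^\perp A\,\Gamma(\omega)\|\le C\Lambda^p\|\omega\|_\infty\,\xi_D
\end{equation}
for every $\omega$ that is constant on products of cells. We exhibit such an $\omega$ with $\Gamma(\omega)\succeq\lambda I/2$. The algorithm does not need to know it.

Let $s=|Ay|$, $\psi=\bar\phi^2$, and $\omega^*(x,y)=2\bar\phi(u)\,u\,c_\psi(s)/(1+s^2)$. Integrating over $x$ first, \eqref{eq:c} and Lemma \ref{lem:scale} give
\[
\Gamma(\omega^*)=\E\Big[\frac{c_\psi(s)^2}{1+s^2}\,yy^\top\Big]\succeq\lambda I .
\]
Set $\omega=\omega^*(a,b)$ on the product of the inner cells with centers $a$ and $b$, and $\omega=0$ elsewhere. On such a product,
\[
|\omega-\omega^*|\le C(1+|u|)\big(|(x-a)^\top Ay|+|a^\top A(y-b)|+|A(y-b)|\big).
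\]
By \eqref{eq:rough}, the variables $|A^\top(x-a)|$ and $|A(y-b)|$, restricted to the inner cells, have $L^8$ norm at most $C\theta$. The variables $u$, $|a|$ and $|P_{\ran A^\top}y|$ have bounded moments. On the remaining set, of probability at most $C\tau$, we use $|\omega^*|\le C|u|$. H\"older's inequality gives
\[
\|\omega-\omega^*\|_{L^2_\rho}\le C\theta+C\tau^{1/4}\le Cc_1^{1/4}\lambda,
\]
with $C$ independent of $c_1$. For small $c_1$ we get $\Gamma(\omega)\succeq\lambda I/2$. Also $\|\omega\|_\infty\le C\log(1/\tau)$. Now \eqref{eq:lin}, and the same argument with $x$ and $y$ exchanged, give
\begin{equation}\label{eq:fine}
\|A-P_UAP_V\|_F\le\sqrt r\,(\|P_U^\perp A\|+\|AP_V^\perp\|)\le C\Lambda^p\xi_D .
\end{equation}

\paragraph{Step 4: The activation.}
The matrices with $A'=P_UA'P_V$ form a space of dimension at most $4r^2$. Let $\mathcal A$ consist of the points with $\|A'\|_F\le\sqrt r+1$ of a cubic lattice in this space with covering radius $M^{-1/2}$. Then $0\in\mathcal A$ and $|\mathcal A|\le(CM)^{2r^2}$.

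Let $K=\lceil M^{1/(2\beta+1)}\rceil$. For $-K\le j<K$, divide $[j,j+1)$ into $\lceil K/(1+|j|)^2\rceil$ equal intervals. Let $\Phi$ be the space of piecewise polynomials of degree $l$ on this partition that vanish outside $[-K,K)$. Then $\dim\Phi\le CK$. By Taylor's theorem, some $\varphi\in\Phi$ satisfies $|\varphi(t)-\phi(t)|\le CK^{-\beta}(2+|t|)^{2\beta}$ for all $t\in\R$. Since $x^\top A'y$ has bounded moments,
\[
\|\varphi(x^\top A'y)-g\|_{L^2_\rho}\le CK^{-\beta}+L\|A-A'\|_F\qquad(A'\in\mathcal A).
\]

We use \citet[Theorem 1]{MVZ}: if the conditional second moment of the response is at most $R^2$, then least squares with $k$ features and $m$ samples, truncated to $[-R,R]$, has expected risk at most $8R^2k/(m+1)$ above that of the best linear predictor. Apply this to the samples \eqref{eq:local}, with $R=CN$ and the space $\Phi$ evaluated at $x^\top A'y$. Then clip to $[-L,L]$, which can only reduce the error. The resulting $\widehat g_{A'}$ satisfies
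\begin{equation}\label{eq:fit}
\E\|\widehat g_{A'}-g\|^2_{L^2_\rho}\le CN^2M^{-\frac{2\beta}{2\beta+1}}+C\|A-A'\|_F^2 .
\end{equation}

For a candidate $f$ bounded by $L$, the loss difference $\ell=(f-g)(f+g-2\widetilde Y)$ has mean $\|f-g\|_{L^2_\rho}^2$, and $\E|\ell|^k\le k!(CN)^k\E\ell$ for $k\ge2$. By Bernstein's inequality, its validation average is within $\frac12\E\ell+CN^2t/M$ of $\E\ell$ with probability at least $1-2e^{-t}$. A union bound and integration in $t$ give, conditionally on $U$ and $V$,
\begin{equation}\label{eq:select}
\E\|\widehat g_M-g\|^2_{L^2_\rho}\le3\min_{A'\in\mathcal A}\E\|\widehat g_{A'}-g\|^2_{L^2_\rho}+CN^2\frac{\log(e|\mathcal A|)}M .
\end{equation}
Take $A'$ nearest to $P_UAP_V$ and combine \eqref{eq:D}, \eqref{eq:fine}, \eqref{eq:fit} and \eqref{eq:select}. The exceptional event in Step 1 adds at most $8L^2/M$. This proves \eqref{eq:rate}.

By \eqref{eq:burn}, $N$, $d$ and the number of pairs of cells are at most $M$. The running time is therefore $C|\mathcal A|M^{O(1)}$. \qed

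\begin{proof}[Proof of Corollary \ref{cor:pac}]
Take $\delta=c\e$, and use covering radius $c\e$ in Step 4, so that $|\mathcal A|\le(C/\e)^{4r^2}$. If $g\in\calG_r^\beta(\delta)$, the proof above applies with an extra error of at most $\e^2/2$. Otherwise $g$ is within $\delta$ of a constant. The candidate $A'=0$ then has risk at most $\delta^2+CN^2K/M$, whatever $U$ and $V$ are, and \eqref{eq:select} applies.
\end{proof}

\section{Appendix: multi-head proofs}\label{app:multi}
Let $W$ be a subspace of $\R^d$, and let $P=P_W$ act on each token. We write $\zeta=(\zeta_0,\dots,\zeta_n)$ for a standard Gaussian vector in $(W^\perp)^N$, where the index $0$ refers to the query. The main point is that, unless $W$ already explains the layer, some moment of degree at most five reveals a new direction.

\begin{lemma}\label{lem:struct}
Let $f$ be of type {\rm(U)} or {\rm(S)}. Suppose that
\begin{equation}\label{eq:zero}
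\E[f(z+\zeta)^a\,q(\zeta)]=0
\end{equation}
for all $z\in W^N$, all $a\in\{1,2,3,4\}$, and all mean-zero polynomials $q$ of degree at most $5$. Then $f(X)=f(PX)$ for all $X$.
\end{lemma}
\begin{proof}
Put $\chi_j=|\zeta_j|^2-\dim W^\perp$.

\emph{Step 1: Dilation.} Let $G$ be continuous, of polynomial growth, and satisfy $G(x,ty)=t^\kappa G(tx,y)$ for some $\kappa\in\R$ and all $t>0$. Suppose that $\E[G(x,b+\zeta_1)\chi_1]=0$ for all $x\in\R^d$ and $b\in W$. Differentiating the Gaussian density gives
\[
t\frac d{dt}\E G(x,b+t\zeta_1)=\E[G(x,b+t\zeta_1)\chi_1]=t^\kappa\,\E[G(tx,b/t+\zeta_1)\chi_1]=0 .
\]
Letting $t\downarrow0$, we obtain
\begin{equation}\label{eq:dil}
\E G(x,b+\zeta_1)=G(x,b).
\end{equation}
If the hypothesis holds for both $G$ and $G^2$, then $G(x,b+\zeta_1)$ has variance zero, and so $G(x,y)=G(x,Py)$. The same statements hold with the two arguments exchanged.

\emph{Step 2: Type (U).} The function $g$ has the scaling property with $\kappa=\nu$. Let $m_a(x,b)=\E[g(x,b+\zeta_1)^a\chi_1]$. In \eqref{eq:zero}, take $q=\chi_1\chi_2$ and $z_1=z_2=b$. For $a=2$ we get $\E\,m_1(z_0+\zeta_0,b)^2=0$, so $m_1\equiv0$ by continuity. For $a=4$, expand the fourth power and condition on the query. Only terms involving both $y_1$ and $y_2$ survive, and each has a factor $m_1$, except for $6g(x,y_1)^2g(x,y_2)^2$. Hence $m_2\equiv0$. Step 1 gives $g(x,y)=g(x,Py)$.

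The value $g(x,0)$ is a constant. With the keys set to $(b,0,\dots,0)$, the output $f$ is therefore $g(x,b)/n$ plus a constant. Now \eqref{eq:zero} with $q=\chi_0$ and $a=1,2$ gives the hypothesis of Step 1 for $g$ and $g^2$ in the first argument. Thus $g(x,y)=g(Px,Py)$.

\emph{Step 3: Isolating one head of type (S).} Let $e\in(\R^d)^N$ equal $e_h$ at key $j$ and zero elsewhere. Then $f(X+te)=f(X)+t\alpha_{hj}(X)$. Write $e'=Pe$ and $e''=e-e'$. For a mean-zero polynomial $q$ of degree at most $4$, \eqref{eq:zero} and a Gaussian change of variables give
\[
t\,\E[\alpha_{hj}(z+\zeta)q(\zeta)]=\E\big[f(z+te'+\zeta)\,q(\zeta-te'')\,e^{t\langle e'',\zeta\rangle-t^2|e''|^2/2}\big].
\]
The factor multiplying $f$ equals $q+t(\langle e'',\zeta\rangle q-\partial_{e''}q)+O(t^2)$ in $L^2$. The polynomial in parentheses has mean zero and degree at most $5$. So the right side is $O(t^2)$ by \eqref{eq:zero}, and
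\begin{equation}\label{eq:alpha}
\E[\alpha_{hj}(z+\zeta)\,q(\zeta)]=0 .
\end{equation}

\emph{Step 4: Type (S).} We may assume $\phi_h(0)=0$. Let $w(x,y)=\exp\phi_h(x^\top A_hy)$, which has the scaling property with $\kappa=0$. Since $n\ge3$, we can consider
\[
\alpha_{h3}=\int_0^\infty w(x,y_3)\prod_{j=1}^ne^{-tw(x,y_j)}\,dt .
\]
Take $q=\chi_1\chi_2$ and $z_1=\dots=z_n=b$ in \eqref{eq:alpha}. With $w=w(z_0+\zeta_0,b+\zeta_1)$, Fubini's theorem gives
\[
0=\int_0^\infty\E_{\zeta_0}\Big[\big(\E_{\zeta_1}[e^{-tw}\chi_1]\big)^2\ \E_{\zeta_1}[we^{-tw}]\ \big(\E_{\zeta_1}e^{-tw}\big)^{n-3}\Big]dt .
\]
By positivity and continuity, $\E_{\zeta_1}[e^{-tw}\chi_1]$ vanishes identically. Step 1 with $G=e^{-w}$ gives $w(x,y)=w(x,Py)$.

For $k=1,2$, set the first $k$ keys to $b$ and the others to $0$. Then $\alpha_{hn}=G_k(x,b)$, where $G_k=1/(kw+n-k)$. By \eqref{eq:alpha} with $q=\chi_0$ and \eqref{eq:dil}, we have $\E G_k(z_0+\zeta_0,b)=G_k(z_0,b)$. But $G_2=G_1/(2-nG_1)$ is a strictly convex function of $G_1\in(0,\frac1{n-1})$. Equality in Jensen's inequality forces $w(x,y)=w(Px,Py)$.

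This holds for every head, so $f(z+\zeta)-f(z)$ is linear in $\zeta$. It vanishes by \eqref{eq:zero} with $a=1$ and linear $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Constants may now depend on $\e,N,H,r,L,\sigma$. Let $R=H(2r+2)$. If $d<2R$, take $W=\R^d$ and go to Step 3. Otherwise let $S$ be an $R$-dimensional subspace containing the ranges of all $A_h$ and $A_h^\top$, all $v_h$, and in case (S) all $e_h$.

\emph{Step 1: A uniform signal.} For $\dim W\le R$, consider the tensors
\[
\E\big[Y^a\,(P_WX)^{\otimes b}\otimes\mathrm{He}_k(P_W^\perp X)\big],\qquad1\le a\le4,\quad0\le b\le D,\quad1\le k\le5,
\]
where $\mathrm{He}_k$ is the $k$-th Hermite tensor on $(W^\perp)^N$. Flatten each into a matrix whose row index is the $\R^d$-coordinate of the first Hermite index. Let $T_D(W)$ be their concatenation, and let $\Delta(W)=\|f-f\circ P_W\|_{L^2}$.

Components with a Hermite index orthogonal to $S+W$ vanish. So, after a rotation, all population quantities can be computed in dimension $2R$. There the matrices, vectors, subspaces $S$ and $W$, first four noise moments, and activations range over a compact set. For the activations we use locally uniform convergence and the Arzel\`a--Ascoli theorem. Both $T_D$ and $\Delta$ are continuous on this set by dominated convergence.

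Suppose that $T_D(W)=0$ for all $D$. Since $\E[Y^a\mid X]$ is a monic polynomial of degree $a$ in $f(X)$, the same tensors vanish with $f^a$ in place of $Y^a$. Polynomials in $P_WX$ are dense in the Gaussian $L^2$ space, so \eqref{eq:zero} holds for almost every $z$, and then for every $z$ by continuity. Lemma \ref{lem:struct} gives $\Delta(W)=0$. The increasing open sets $\{T_D\ne0\}$ thus cover the compact set $\{\Delta\ge\e\}$. Hence there are $D$ and $\mu>0$, independent of $d$ and $f$, such that
\begin{equation}\label{eq:signal}
\Delta(W)\ge\e\quad\Longrightarrow\quad\|T_D(W)\|\ge3\mu .
\end{equation}

\emph{Step 2: Iteration.} Start from $W=\{0\}$ and estimate $T_D(W)$ by a fresh sample mean $\widehat T$. Stop if $\|\widehat T\|\le2\mu$ or $\dim W=R$. Otherwise add to $W$ a leading left singular vector $v$ of $\widehat T$, which is orthogonal to $W$, and repeat. A batch of size $m$ has $\E\|\widehat T-T_D(W)\|_F^2\le Cd^5/m$. For any fixed $\xi<\mu$, batches of size $Cd^5/\xi^2$ make all errors at most $\xi$ with probability at least $1-\e/2$.

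Let $\theta(W)=\|P_S^\perp P_W\|$. Let $\varpi(t)$ be the supremum of $\|P_S^\perp T_D(W)\|$ over all parameters with $\theta(W)\le t$. If $W\subset S$ then $P_S^\perp T_D(W)=0$, so $\varpi(t)\to0$ as $t\to0$ by compactness. Each round increases $\theta$ by at most
\[
|P_S^\perp v|\le\frac{\varpi(\theta(W))+\xi}{2\mu}.
\]
There are at most $R$ rounds, so the final $\theta$ tends to zero with $\xi$, uniformly in $d$ and $f$. If we stop because $\|\widehat T\|\le2\mu$, then $\Delta(W)<\e$ by \eqref{eq:signal}. If we stop at $\dim W=R$, then $W$ is close to $S$ and $\Delta(S)=0$. Uniform continuity gives $\Delta(W)<\e$ for small $\xi$.

\emph{Step 3: Regression.} In coordinates on $W$, the functions $f\circ P_W$ lie in a fixed compact subset of a Gaussian $L^2$ space of bounded dimension. So they are within $\e$ of polynomials of some fixed degree. Estimate the Hermite coefficients of $Y$ in $P_WX$ up to that degree from $C$ fresh samples. This gives $\|\widehat f-f\|_{L^2}\le3\e$ with probability at least $1-\e/2$.

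In case (U), the map $F\mapsto n\E[F\mid x,y_1]-(n-1)\E[F\mid x]$ sends $f$ to $g$, has norm at most $2n$, and is explicit on Hermite expansions. Apply it to $\widehat f$, and replace $\e$ by $\e/(6n)$ throughout. The cost is dominated by averaging $O(d^5)$ tensors with $O(d^5)$ entries.
\end{proof}

\section{Appendix: lower bound proofs}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
By Jensen's inequality, the Kullback--Leibler divergence between the data laws under $g$ and $g'$ is at most $MN\|g-g'\|^2_{L^2_\rho}/(2\sigma_\eta^2)$. By Fano's method \citep[Theorem 2.5]{Tsy}, the risk is at least $c\e^2$ if the class contains $\max\{3,e^{cK}\}$ functions at mutual distances of order $\e$, where $MN\e^2/K$ is a small constant.

Let $\phi_0(u)=c\sin u$ and fix a unit vector $v_0$. First take $A=v_0v_0^\top$, so that the density of the score is bounded above and below on $[1,2]$. Add to $\phi_0$ subsets of $K$ disjoint bumps in $[1,2]$ of width $1/K$ and height a small multiple of $K^{-\beta}$. The Varshamov--Gilbert bound gives the required family with $K\asymp(MN)^{1/(2\beta+1)}$ and $\e\asymp K^{-\beta}$.

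Next take $g_v=\phi_0(x^\top v_0v^\top y)$ with $|v|=1$. Then
\[
\|g_v-g_{v'}\|_{L^2_\rho}^2=2c^2\,\E\big[e^{-Z^2}\big(\sinh Z^2-\sinh(Z^2v^\top v')\big)\big]\asymp|v-v'|^2 .
\]
A packing of a spherical cap gives the required family with $K=d$ and $\e^2\asymp d/(MN)$. In both families the variance is bounded below.
\end{proof}

We use the pairwise correlation argument of \citet{Feldman} in the following form.

\begin{lemma}\label{lem:sq}
Let $g_1,\dots,g_K$ be at mutual distances greater than $2\e$. Let $L_j$ be the density of the law of $(X,Y)$ under $g_j$ with respect to a law $\P_0$, and put $\chi_{jk}=\E_0[(L_j-1)(L_k-1)]$. Suppose that $\chi_{jj}\le b$ and $|\chi_{jk}|\le\gamma$ for $j\ne k$. Then learning to accuracy $\e$ takes at least $\gamma(K/2-1)/b$ queries to $\mathrm{VSTAT}(m)$ when $m\le1/(4\gamma)$.
\end{lemma}
\begin{proof}
Fix a query $q$ with means $\mu_j$ and $\mu_0$. Let $I$ be the set of $j$ with $|\mu_j-\mu_0|^2>2\gamma\Var_0q$. Apply Cauchy--Schwarz to $q-\mu_0$ and $\sum_{j\in I}\operatorname{sign}(\mu_j-\mu_0)(L_j-1)$. This gives $2\gamma|I|^2\le b|I|+\gamma|I|^2$, so $|I|\le b/\gamma$. For $j\notin I$,
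\[
|\mu_j-\mu_0|^2\le2\gamma\mu_0(1-\mu_0)\le2\gamma\big(\mu_j(1-\mu_j)+|\mu_j-\mu_0|\big),
\]
so $\mu_0$ is a valid answer. Fix the random seed and answer all $Q$ queries according to $\P_0$. The transcript is valid for all but $Qb/\gamma$ targets, and the output is within $\e$ of at most one target. Averaging over the seed and the target gives $1/2\le(Qb/\gamma+1)/K$.
\end{proof}

For fixed $r$ and large $d$, there are $K=\lceil\exp(d^{1/3})\rceil$ matrices $W_j\in\R^{d\times2r}$ with orthonormal columns such that
\begin{equation}\label{eq:frames}
\|W_j^\top W_k\|\le d^{-1/4}\qquad(j\ne k).
\end{equation}
Indeed, for independent uniform choices, each pair fails with probability at most $Ce^{-c\sqrt d}$.

The next lemma adapts the level-set construction of \citet[Theorem 5.1]{DPLB} to a product of two Gaussians.

\begin{lemma}\label{lem:hard}
For every $k$ there is a nonconstant $\phi\in C^\infty(\R)$ with compactly supported derivative such that $\E[F(\phi(Z_1Z_2))\,q(Z_1,Z_2)]=0$ for all bounded measurable $F$ and all mean-zero polynomials $q$ of degree at most $k$. Here $Z_1,Z_2$ are independent standard Gaussians.
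\end{lemma}
\begin{proof}
The signed measure $\E[q(Z_1,Z_2);Z_1Z_2\in du]$ has density
\[
\frac1{2\pi}\int q(t,u/t)\,e^{-(t^2+u^2/t^2)/2}\,\frac{dt}{|t|}.
\]
This is smooth for $u\ne0$, integrable, and has integral zero. Let $f=(f_1,\dots,f_m)$ be a basis of the span of these densities. No nonzero linear combination of the $f_i$ is nonnegative, so the vectors $f(u)$, $u\ne0$, positively span $\R^m$. Finitely many of them already do, and this property is open. Hence there are disjoint compact intervals $I_1,\dots,I_J$ of positive length, avoiding $0$, such that any choice of one point from each gives positively spanning values of $f$.

The theorem of \citet{HR} states that finitely many integrable functions on an interval are all orthogonal to some $\pm1$-valued function with finitely many sign changes. Apply it on $\R$, after a change of variable, to the $f_i$ and the $\one_{I_j}$. The positive set $E$ of the resulting function satisfies $\int_Ef=0$ and has a boundary point in the interior of each $I_j$.

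Let $t=(t_i)$ list the boundary points, with $\epsilon_i=1$ at right endpoints and $\epsilon_i=-1$ at left endpoints. The map $\Psi(t)=\int_{E(t)}f$ is continuous, is a sum of functions of the individual $t_i$, and has $\partial_i\Psi=\epsilon_if(t_i)$ for $t_i\ne0$. These derivatives span $\R^m$. If some $t_i$ is zero, we can therefore move it slightly and restore $\Psi=0$ by a small change of the others. So assume that no $t_i$ is zero.

By positive spanning, $\sum_ia_if(t_i)=0$ for some $a_i>0$. The implicit function theorem gives a smooth curve $t(s)$ in $\{\Psi=0\}$ with $t_i'(0)=\epsilon_ia_i$. On a short interval $[0,s_0]$, the sets $E_s=E(t(s))$ increase, and the endpoints sweep disjoint intervals at nonzero speed. Let $\varsigma$ decrease smoothly from $1$ to $0$ on $[0,s_0]$ and be constant near both ends. Define $\phi=1$ on $E_0$, $\phi=0$ off $E_{s_0}$, and $\phi(t_i(s))=\varsigma(s)$. Up to null sets, every nontrivial superlevel set of $\phi$ is some $E_s$. Therefore $\int F(\phi)f=0$ for all bounded measurable $F$.
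\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Apply Lemma \ref{lem:hard} with degree $4k+4$, and scale $\phi$ into $\mathcal C^\beta(L)$ so that $\delta^2:=\Var\phi(Z_1Z_2)\le1$. Let $v_j$ be the first column of $W_j$, and let $g_j=\phi(x^\top v_jv_j^\top y)$. Both outputs have conditional mean $g_j(X_1,X_2)$. Under $\P_0$, let $X$ and $Y$ be independent with their true marginals, which do not depend on $j$.

Since $\phi$ is bounded and the noise is Gaussian, $L_j\le e^{C(1+|Y|)}$. So $\chi_{jj}\le b$ for some $b$ independent of $d$. Expand in orthonormal Hermite polynomials $h_\alpha$ on $\R^2$. Lemma \ref{lem:hard} gives
\[
L_j-1=\sum_{|\alpha|>4k+4}\ell_\alpha(Y)\,h_\alpha(v_j^\top X_1,v_j^\top X_2),
\]
with $\ell_\alpha$ independent of $j$. For $i\ne j$ it follows that
\[
|\chi_{ij}|\le\sum_\alpha|v_i^\top v_j|^{|\alpha|}\,\E_0\ell_\alpha^2\le b\,d^{-k-1}.
\]
The Hermite expansion of $g_j$ likewise gives $\|g_i-g_j\|_{L^2_\rho}^2\ge2\delta^2(1-d^{-1/4})>\delta^2$. Apply Lemma \ref{lem:sq} with $\gamma=d^{-k}/4$.
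\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
We use a periodic activation, a familiar hard case for single neurons \citep{SZB}. Constants may depend on $N$. Let $\phi(u)=2\delta\cos(\kappa u)$ with $\kappa=c\delta^{-1/\beta}$, so that $\phi\in\mathcal C^\beta(L)$. Write $W_j=[U_j,V_j]$ with blocks of $r$ columns, and set $A_j=U_jV_j^\top$ and $g_j=\phi(x^\top A_jy)$. The phases $\vartheta^j=(\kappa X_a^\top A_jX_b)_{a\ne b}$ determine the conditional law of $Y$.

Let $z,z'$ be nonzero integer $N\times N$ matrices with zero diagonal. We claim that
\begin{equation}\label{eq:osc}
\big|\E\exp\big(i\langle z,\vartheta^j\rangle-i\langle z',\vartheta^k\rangle\big)\big|\le(2/\kappa)^{2r}\qquad(j\ne k).
\end{equation}
The exponent is $\frac{i\kappa}2X^\top F\Sigma F^\top X$, where $F=I_N\otimes[W_j,W_k]$ and $\Sigma$ is symmetric. The eigenvalues of $\Sigma$ are the singular values of $z$ and of $z'$, each taken with both signs and with multiplicity $r$. At least $4r$ of them have modulus at least one. By \eqref{eq:frames}, $F^\top F\succeq I/2$, so at least $4r$ eigenvalues $\lambda_\ell$ of $F\Sigma F^\top$ have modulus at least $1/2$. The left side of \eqref{eq:osc} equals $\prod_\ell(1+\kappa^2\lambda_\ell^2)^{-1/4}$, which proves the claim.

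Combining \eqref{eq:osc} with $\E\cos(tx^\top A_jy)=(1+t^2)^{-r/2}$ shows that, for small $\delta$, we have $\Var_\rho(g_j)\ge\delta^2$ and $\|g_j-g_k\|_{L^2_\rho}>\delta$.

Let $\pi(\cdot\mid\vartheta)$ be the conditional density of $Y$, and let $\pi_0$ be its average over uniform phases. Under $\P_0$, draw $Y\sim\pi_0$ independently of $X$. Expand
\[
\frac{\pi(Y\mid\vartheta)}{\pi_0(Y)}-1=\sum_{z\ne0}\ell_z(Y)\,e^{i\langle z,\vartheta\rangle}.
\]
Each $\vartheta$-derivative of the left side of order $t\ge1$ is at most $C_t\,\delta\,e^{C|Y|}$ in modulus. Integration by parts on the torus gives $\sum_z\|\ell_z\|_{L^2(\pi_0)}\le C\delta$. Hence $\chi_{jj}\le C\delta^2$, and \eqref{eq:osc} gives
\[
|\chi_{jk}|\le C\delta^2\kappa^{-2r}\le C\delta^{2+2r/\beta}\qquad(j\ne k).
\]
Lemma \ref{lem:sq} completes the proof.
\end{proof}

\end{document}
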